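# The Dynamic Unsplittable Stable Marriage Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** One arrival can force every participant in a stable matching to change partners. We show that congestion, which Dean, Goemans and Immorlica used to make unsplit stable assignments exist, also makes them cheap to maintain. Suppose jobs and machines with arbitrary strict preferences arrive and depart, and the total size of the market never exceeds $N$. For unit jobs and $0<\varepsilon\le1$, we give a deterministic online algorithm that keeps the assignment stable and places at most $\lceil(1+\varepsilon)c\rceil$ jobs on a machine of capacity $c$. It makes an amortized $O(\varepsilon^{-1}\log^2N)$ reassignments for each job or unit of capacity that enters or leaves. This is optimal for deterministic algorithms: with capacity $c$ and $s$ extra positions per machine, where $1\le s\le c\le N^{1/3}$, the best amortized bound is $\Theta((c/s)\log^2N)$. For unsplittable jobs with integer, machine-independent sizes at most $p_{max}$, we obtain loads below $(1+\varepsilon)c+(2+\varepsilon)p_{max}$ and amortized migration $O(\varepsilon^{-2}\log^2N)$.

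## 1 Introduction

The work of a matching clearinghouse rarely ends when its matching is announced. Students move into a school district, residents withdraw, and programs open and close. In a network that assigns clients to servers, such changes never stop. One can restore stability after each change by rerunning the algorithm of Gale and Shapley [13]. However, a newcomer may displace one participant, who displaces another, and so on through the whole market. Even the best stable repair may reassign everybody, and this can happen at every step.

Dean, Goemans and Immorlica [10] met a different obstacle when assigning jobs of different sizes to machines: a stable assignment that splits no job may not exist. They allowed each machine to exceed its capacity by the size of one job. They then found a stable assignment in which every job does at least as well as in any fractional stable assignment, an ordinal counterpart of the rounding theorem of Shmoys and Tardos [20]. Cseh and Dean [9] studied this model further, and Nguyen and Vohra [18] showed that small capacity changes also restore existence in markets with couples.

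In this paper we show that congestion also removes the need for wholesale reassignment. Consider first the classical one-to-one problem with at most $N$ participants, and allow a machine to hold a second job. Under any sequence of arrivals and departures, we can then maintain a stable assignment with an amortized $O(\log^2N)$ reassignments per update. Preferences are arbitrary, no participant is set aside, and no blocking pair is tolerated. Every job always does at least as well as in the job-optimal stable matching of the current market.

More generally, for unit jobs and loads of at most $\lceil(1+\varepsilon)c_j\rceil$, the amortized cost is $O(\varepsilon^{-1}\log^2N)$. Theorem 1 also covers unsplittable jobs with integer, machine-independent sizes, at the price of another factor $1/\varepsilon$ and additive congestion $(2+\varepsilon)p_{max}$. The amortized running time is linear in the length of the longest preference list, up to a factor polynomial in $\log N$ and $1/\varepsilon$.

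For unit jobs we prove a matching lower bound for deterministic algorithms, in both the market size and the congestion (Theorem 2). It comes from *list labeling*, the problem of keeping items sorted in an array of linear size as they are inserted. Itai, Konheim and Rodeh [15] solved that problem with $O(\log^2 n)$ amortized moves, and Bulánek, Koucký and Saks [8] proved this optimal for deterministic algorithms. When all preferences agree, a stable assignment is a sorted array. Our results therefore say that, for deterministic algorithms, arbitrary preferences cost only a constant factor more than unanimous ones. We also show that polylogarithmic bounds are impossible without congestion, without amortization, or with sizes that depend on the machine.

Earlier work on changing markets has pursued other goals. Blum, Roth and Rothblum [6] describe the vacancy chains by which a market returns to stability. Bredereck et al. [7], Feigenbaum et al. [11] and Bampis et al. [2] seek to limit the reassignments between one round of a market and the next. Others relax stability itself. Floréen et al. [12] allow a few blocking pairs when lists have bounded length, Kanade et al. [16] do so when preferences evolve randomly, and Bhattacharya et al. [5] maintain approximately popular matchings. We know of no earlier sublinear bound on reassignments that excludes all blocking pairs for arbitrary lists. The closest results concern load balancing without preferences, where the tradeoff between congestion and reassignment has been studied by Sanders et al. [19], Gupta et al. [14] and Krishnaswamy et al. [17]. Ours are an ordinal version of that tradeoff.

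The algorithm combines a locality property of the Gale-Shapley algorithm with two older ideas. We schedule repairs by a binary counter, as in the method of Bentley and Saxe [4], and we divide the spare capacity among logarithmically many levels, as in [15]. The levels in [15] are nested intervals of an array. A general market has no such geometry, so our levels are intervals of time.

## 2 The Model

We use the scheduling terminology of [10]. Job $i$ has size $p_i\le p_{max}$ and machine $j$ has capacity $c_j$, all positive integers. Jobs and machines are both called *agents*. The mutually acceptable pairs $ij$ are the *edges* of a bipartite graph. Each agent $v$ ranks its edges by a strict order $>_v$, and every job prefers any of its edges to being unassigned.

### 2.1 Stable Assignment

An *unsplit assignment* places each job on one acceptable machine or leaves it unassigned. The *load* of a machine is the total size of its jobs. Machine $j$ is *saturated* if its load is at least $c_j$.

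**Definition 1.** *An unsplit assignment is* stable *if, whenever a job $i$ prefers an acceptable machine $j$ to its present situation, $j$ is saturated and prefers each of its jobs to $i$.*

As in [10], saturation refers to the original capacity, which the load may exceed. Such an assignment is feasible and stable in the ordinary sense once each exceeded capacity is raised to the load.

Our benchmark is the stable allocation of Baïou and Balinski [1]. A *fractional stable assignment* is a vector $y\ge0$ on the edges with $\sum_jy_{ij}\le p_i$ and $\sum_iy_{ij}\le c_j$, such that every edge $ij$ satisfies one of two conditions. Either $y$ places all of $i$ on machines that $i$ likes at least as much as $j$, or it fills $j$ with jobs that $j$ likes at least as much as $i$.

### 2.2 Updates and Migration

The market starts empty. An *update* is the arrival or departure of one agent. An arrival specifies the agent's size or capacity, its list, and its position in the list of each acceptable partner. A change of preferences is a departure followed by the arrival of a new agent. After each update the algorithm must output a stable unsplit assignment, without knowing later updates.

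Give the agents *weights*
$$w_i=p_i\ \text{ for a job } i,\qquad w_j=c_j+p_{max}-1\ \text{ for a machine } j .$$
For unit jobs, a job has weight 1 and a machine has weight equal to its capacity. An update has the weight of its agent. The algorithm knows $p_{max}$ and a bound $N\ge4$ on the total weight present at any time.

**Definition 2.** *The* migration *at an update is the total size of the jobs that are present before and after it and whose assignment changes. An algorithm has* amortized migration *$\alpha$ if, on every sequence, its total migration is at most $\alpha$ times the total weight of the updates.*

Becoming assigned or unassigned counts as a change.

*Example 1.* Take $m$ machines of capacity 1 and more than $m$ unit jobs. All jobs rank the machines alike, and all machines rank the jobs alike. Without congestion, the only stable assignment puts the $k$th best job on the $k$th best machine. Each arrival of a new best job moves $m$ others.

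## 3 The Gale-Shapley Algorithm with Tolerances

Our algorithm keeps an auxiliary allocation in which each agent has a target amount, and tolerates a small deviation from it. An agent proposes or rejects only when its tolerance is exhausted. Each agent that passes on a disturbance must therefore have absorbed part of it, which limits the number of agents involved.

Fix $0<\varepsilon\le1$, and let $K=\lceil\log_2N\rceil\ge2$ and $L=\lceil6K/\varepsilon\rceil$. The targets are
$$b_i=Lw_i\ \text{ for a job } i,\qquad b_j=(L+2K+1)w_j\ \text{ for a machine } j.$$
Note that $b_v+Kw_v\le2Lw_v$ for every agent $v$.

Extend the list of $v$ by an entry $\top_v$ above all its edges and an entry $\bot_v$ below them. For the analysis, we regard every agent that ever appears as belonging to the graph throughout, whether or not it is present.

**Definition 3.** *A* state *consists of a* threshold *$\theta_v$ in the extended list of each agent $v$, and a nonnegative integer amount $x_e$ on each edge and each entry $\bot_v$. Absent agents have $\theta_v=\top_v$. We require that*

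*(A) no edge is strictly above the thresholds of both its ends, and*

*(B) no entry strictly below $\theta_v$ in the list of $v$ carries a positive amount.*

*Let $x(v)$ be the total amount in the list of $v$, including $\bot_v$. The state is* $k$-balanced *if $|x(v)-b_v|\le kw_v$ for every present agent $v$.*

Given an integer tolerance $0\le k\le K$, call a present agent *light* if $x(v)<b_v-kw_v$ and *heavy* if $x(v)>b_v+kw_v$. There are two operations. In both, $e$ denotes the entry $\theta_v$.

- **Propose**, for a light agent $v$. If $e=\bot_v$, or if $e$ is an edge strictly above the threshold of its other end, increase $x_e$ by one. Otherwise move $\theta_v$ down one place.
- **Reject**, for a heavy agent $v$. If $x_e>0$, decrease $x_e$ by one. Otherwise move $\theta_v$ up one place.

Both preserve (A) and (B). Indeed, a threshold descends past an edge only if that edge is not strictly above its other threshold, and it ascends past an entry only if that entry carries nothing.

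A *repair with tolerance $k$* has two stages. In the first, light jobs propose and heavy machines reject until neither remain. In the second, light machines propose and heavy jobs reject until neither remain.

An agent that acts at an edge to an absent partner simply moves past it, and stays light or heavy. We skip such edges in a single step, so the procedure needs no knowledge of future agents. Let $\Delta\ge1$ bound the number of present partners of any present agent.

**Lemma 1.** *Starting from a state with $x(v)\le2Lw_v$ for all $v$, the repair ends in a $k$-balanced state. It takes $O(\Delta L)$ steps per unit of weight of the agents that act.*

*Proof.* In the first stage, job thresholds only descend and machine thresholds only ascend. Each acting agent thus moves its threshold $O(\Delta)$ times.

An edge is increased only while it is strictly above its machine's threshold, and decreased only when it equals that threshold. All its increases therefore precede all its decreases. The entry $\bot_i$ of a job is never decreased in this stage. Since a proposing job has $x(i)<2Lw_i$, it makes at most $2Lw_i$ increases on each entry. The number of decreases is at most the number of increases plus the initial amounts of the acting machines. This proves the bound for the first stage, and the second is symmetric.

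In the second stage, a machine gains only through its own proposals, made while it is light, so it cannot become heavy. Similarly, no job can become light. Thus no agent is light or heavy at the end. ∎

To adapt a state to a changed market, we remove all amounts from the lists of departed agents and set their thresholds to $\top$. New agents start with threshold $\top$ and no amounts. This preserves (A) and (B), and we then run a repair.

Write $d(\theta,\theta')$ for the total weight of the agents whose thresholds differ in $\theta$ and $\theta'$. The next lemma shows that one extra unit of tolerance confines a repair to a set of agents proportional in weight to the change, however large the market is.

**Lemma 2.** *Let $1\le k\le K$. Suppose a $(k-1)$-balanced state with thresholds $\theta$ is adapted, with tolerance $k$, to a market that differs by agents of total weight $r$. The resulting thresholds $\theta'$ satisfy $d(\theta,\theta')\le5Lr$, and the repair takes $O(\Delta L^2r)$ steps.*

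*Proof.* For an agent $v$ of the new market, define
$$\phi(v)=\max\{0,\ |x(v)-b_v|-(k-1)w_v\},\qquad \Phi=\sum_v\phi(v).$$
A departed agent $u$ removes at most $2Lw_u$ units from its partners, and a new agent $u$ has $\phi(u)\le2Lw_u$. Hence $\Phi\le2Lr$ when the repair begins.

An operation that changes an amount lowers $\phi$ by one at the acting agent, and raises it by at most one at the other end, if there is one. So $\Phi$ never increases.

Now consider an agent $v$ that proposes during a stage. In that stage it gains only by proposing while light, so it ends the stage with $x(v)\le b_v-kw_v$. Likewise, an agent that rejects ends the stage with $x(v)\ge b_v+kw_v$. In both cases $\phi(v)\ge w_v$ at the end of the stage.

The agents that act in any one stage therefore weigh at most $2Lr$ in total. Only acting and departed agents change their thresholds, so $d(\theta,\theta')\le4Lr+r\le5Lr$. Lemma 1 gives the number of steps. ∎

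## 4 Maintaining Unsplittable Stable Allocations

Each use of Lemma 2 spends a unit of tolerance, and we have only $K$ units. We first show how to make them last indefinitely. We then turn thresholds into unsplit assignments.

### 4.1 Scheduling the Repairs

Divide time into epochs of $2^K$ consecutive markets, numbered $0,\dots,2^K-1$ within each epoch. For market 0, start with all thresholds at $\top$ and no amounts, and repair with tolerance 0.

For $t>0$, let $k(t)$ be the number of ones in the binary expansion of $t$, and let $t^-$ result from clearing the lowest of these ones. We obtain the state for market $t$ by adapting *the state for market $t^-$*, with tolerance $k(t)$. Since $k(t^-)=k(t)-1$, Lemma 2 applies by induction. Every state is $K$-balanced.

Let $W$ be the total weight of the updates so far. Let $\Gamma$ be the sum of the distances $d$ between the thresholds of consecutive markets.

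**Lemma 3.** $\Gamma\le(10KL+2)W$.

*Proof.* Within an epoch, consider the tree in which $t^-$ is the parent of $t$. Let $r_t$ be the weight of the updates in the interval $(t^-,t]$. These intervals have $K$ possible lengths, and intervals of equal length are disjoint. Summing over all epochs gives $\sum_tr_t\le KW$.

By Lemma 2, the tree edge from $t^-$ to $t$ has $d$-length at most $5Lr_t$. Bound the distance between consecutive markets by the length of the tree path joining them. The subtree of $t$ is the interval $[t,\,2t-t^-)$, so each tree edge lies on at most two such paths. The total is at most $10KLW$.

A change of epoch contributes at most $2N$. It occurs once in $2^K\ge N$ updates, each of weight at least one, so these changes add at most $2W$. ∎

### 4.2 From Thresholds to Unsplit Assignments

Fix a $K$-balanced state. For present agents we have
$$(L-K)p_i\le x(i)\le(L+K)p_i,\qquad (L+K+1)w_j\le x(j)\le(L+3K+1)w_j. \tag{1}$$
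In particular, no present agent has threshold $\top$. Call a present agent $v$ *selective* if $\theta_v\ne\bot_v$.

An edge is *usable* if it is at or above both its thresholds. By (B), the whole amount of a selective agent lies on usable edges. A usable edge $ij$ is of one of two kinds:

- If $ij=\theta_j$, we call $j$ a *slot* of $i$.
- Otherwise $ij>_j\theta_j$, so $ij=\theta_i$ by (A). We then call $j$ the *home* of $i$.

A job has at most one home, and a machine is a slot of at most one job. Put $U_j=\lceil(1+\varepsilon)w_j\rceil-1$, and note that $w_j\le U_j<2w_j$.

**Lemma 4.** *(a) Every selective job has a usable edge. (b) If machine $j$ is selective, the jobs with home $j$ have total size at least $c_j$. (c) The jobs with home $j$ and no slot have total size at most $U_j$.*

*Proof.* Part (a) holds because $x(i)>0$.

For (b), (1) shows that the jobs with a usable edge to $j$ have total size greater than $w_j$. By integrality this total is at least $c_j+p_{max}$. All but at most one of these jobs have home $j$.

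For (c), each such job has its whole amount on $j$. By (1), their total size is at most
$$\frac{L+3K+1}{L-K}\,w_j\le\Big(1+\frac{4K+1}{5K}\,\varepsilon\Big)w_j<(1+\varepsilon)w_j .\qquad∎$$

The *home load* $h_j$ of an assignment is the total size of the jobs on $j$ whose home is $j$.

**Definition 4.** *An unsplit assignment* conforms *to the state if it assigns exactly the selective jobs, uses only usable edges, has $h_j\le U_j$ for every machine, and has $h_j\ge c_j$ for every selective machine.*

**Lemma 5.** *A conforming assignment is stable and has loads at most $U_j+p_{max}$. Moreover, if $y_{ij}>0$ in some fractional stable assignment $y$, then job $i$ is assigned to $j$ or to a machine it prefers.*

*Proof.* A machine holds its home load and at most one more job, which gives the load bound.

Suppose job $i$ prefers machine $j$ to its present situation. Then $ij>_i\theta_i$, so $\theta_j\ge_jij$ by (A). Hence $j$ is selective, and therefore saturated. All its jobs are at or above $\theta_j$, and none of them is $i$, so $j$ prefers each of them to $i$. This proves stability.

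For the last claim, let $H$ be the set of machines $j$ for which some job $i_j$ has $y_{i_jj}>0$ and ranks $j$ strictly above its own threshold. It suffices to show that $H$ is empty, so suppose it is not. By (A), each $j\in H$ has its threshold at or above $i_j$, and so is selective.

Let $i$ have a usable edge to some $j\in H$. Then either $i=i_j$, or $j$ prefers $i$ to $i_j$. The second case always holds when $j$ is the home of $i$. In that case $y$ does not fill $j$ with jobs at least as good as $i$, so it places all of $i$ on $j$ and on machines that $i$ prefers to $j$. Those better machines are strictly above $\theta_i$, so the ones that receive part of $i$ belong to $H$.

Thus $y$ places on $H$ a positive part of every job with a usable edge to $H$, and the whole of every job with a home in $H$. By Lemma 4(b), the latter jobs exhaust the capacity of $H$. They are therefore the only jobs with usable edges to $H$, and their total size is $\sum_{j\in H}c_j$. Now (1) gives
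$$(L+K+1)\sum_{j\in H}w_j\le\sum_{j\in H}x(j)\le(L+K)\sum_{j\in H}c_j,$$
which contradicts $w_j\ge c_j$. ∎

We maintain a conforming assignment as follows. After an update, let $Z$ be the set of agents whose thresholds differ from those of the preceding market. This set includes the agent that arrived or departed.

1. Release the jobs in $Z$ and the jobs on machines in $Z$.
2. Put each released job that is now selective on any of its usable edges.
3. Correct each machine $j$. While $h_j>U_j$, *push* a job from its home $j$ to one of its slots. While $j$ is selective and $h_j<c_j$, *pull* a job with home $j$ from the slot it occupies.

The edge of an unreleased job stays usable and keeps its kind, since neither of its thresholds changed. Lemma 4 guarantees that steps 2 and 3 can be carried out. A correction at $j$ affects no other home load, so corrections do not cascade. They also do not overshoot, since
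$$h_j\le w_j\le U_j\ \text{ after a pull},\qquad h_j\ge U_j+1-p_{max}\ge c_j\ \text{ after a push}. \tag{2}$$
The resulting assignment conforms to the new state.

**Lemma 6.** *The total migration is $O(\Gamma)$ if $p_{max}=1$, and $O(\Gamma/\varepsilon)$ in general.*

*Proof.* A machine has load at most $U_j+p_{max}\le3w_j$, so the released jobs have total size at most $3\Gamma$ over all updates. Call the changes to home loads in steps 1 and 2 *external*. Their absolute values sum to at most $6\Gamma$.

It remains to count corrections. Fix a machine $j$ and a period that starts at an update with $j\in Z$ and ends just before the next such update. Let $D$ be the total absolute external change of $h_j$ in this period. At the first update, $j$ pulls at most $w_j$, or pushes at most what it received in step 2.

Group the later corrections into maximal runs of pulls and of pushes. By (2), no update has corrections of both kinds at $j$. Before the first update of a run of pulls we have $h_j\ge c_j$, and after its last pull we have $h_j\le c_j+p_{max}-1$. The run therefore moves at most $p_{max}-1$ plus the external change during its updates. The same bound holds for a run of pushes.

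By (2), the external change between the end of one run and the start of the next is at least $U_j+1-w_j\ge\varepsilon p_{max}$. The corrections in the period thus have total size at most
$$w_j+D+(p_{max}-1)\Big(1+\frac{D}{\varepsilon p_{max}}\Big).$$
Over all machines and periods, the terms $w_j$ sum to at most $\Gamma$ and the terms $D$ to at most $6\Gamma$. Since $p_{max}\le w_j$, both claims follow. ∎

**Theorem 1.** *In the model of Section 2, for every $0<\varepsilon\le1$, a deterministic online algorithm maintains a stable unsplit assignment with the following properties.*

*(i) For unit jobs, machine $j$ has load at most $\lceil(1+\varepsilon)c_j\rceil$, and the amortized migration is $O(\varepsilon^{-1}\log^2N)$.*

*(ii) For general sizes, machine $j$ has load less than $(1+\varepsilon)c_j+(2+\varepsilon)p_{max}$, and the amortized migration is $O(\varepsilon^{-2}\log^2N)$.*

*(iii) Every job does at least as well as the best machine it uses in any fractional stable assignment of the current market.*

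*(iv) If lists have length at most $\Delta$, the amortized running time is $O(\Delta\varepsilon^{-2}\log^4N)$ per unit of update weight.*

*Proof.* Parts (i)–(iii) follow from Lemmas 3, 5 and 6, as $KL=O(\varepsilon^{-1}\log^2N)$.

For (iv), store each list in a balanced search tree, keeping departed partners as marked entries until the epoch ends. Insertion, comparison and finding the nearest unmarked entry then take $O(\log N)$ time. We keep one state, together with a log of its changes. Since $t^-$ is $t-1$ or an ancestor of $t-1$, we recover its state by undoing the most recent logged changes. Each change is undone at most once.

By Lemma 2 and the bound $\sum_tr_t\le KW$, the adaptations take $O(\Delta L^2KW)$ steps in all. By Lemma 1, restarting the epochs takes $O(\Delta LW)$ steps.

The set $Z$ is read from the log, and scanning the lists of its members updates all homes and slots. Each machine keeps lists of the jobs it can push and pull, so a correction takes one step. Maintaining the assignment thus takes $O(\Delta\Gamma+\Gamma/\varepsilon)$ steps. Charging $O(\log N)$ time per step proves the bound. ∎

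Taking $\varepsilon=1$ and all $c_j=1$ in (i) gives the one-to-one result stated in the introduction.

## 5 Lower Bounds

Our main lower bounds use the *sorted market*. It has unit jobs and $m$ machines of capacity $c$, and all pairs are acceptable. Every job ranks the machines in the order $1,\dots,m$, and all machines share one ranking of the jobs, with rank 1 the best. Loads may be at most $c+s$.

We begin by inserting the machines and $m(c+s)+1$ jobs. From then on some job is unassigned, so stability forces every load to lie in $[c,c+s]$. It also forces the jobs to appear along the machines in order of rank. We regard the unassigned jobs as lying on machine $m+1$.

We use the following theorem of Bulánek, Koucký and Saks [8]. Fix a constant $C>1$. Suppose a deterministic online algorithm receives $n$ items from a sufficiently large ordered universe, and keeps them sorted in an array of $Cn$ positions. Then on some input it places or moves items $\Omega(n\log^2n)$ times.

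Treating jobs directly as items would lose the dependence on $c/s$. Instead we let one array cell represent about $c/s$ machines, so that each rewritten cell accounts for many reassignments.

**Theorem 2.** *Let $1\le s\le c\le N^{1/3}$ be integers, with $N$ sufficiently large. Every deterministic online algorithm that maintains a stable assignment of unit jobs, with capacities $c$ and loads at most $c+s$, has amortized migration $\Omega((c/s)\log^2N)$. This holds even if there are no departures.*

*Proof.* Put $a=\lceil c/s\rceil$, $g=8a$ and $n=\lfloor N/(50ac)\rfloor$, so that $\log n=\Theta(\log N)$. Build the sorted market with $m=g(n+1)$ machines. We show that, from any point in its execution, the algorithm can be forced to make $\Omega(acn\log^2n)$ reassignments by $cn$ further arrivals. To do so, we use it to construct a list labeling algorithm.

*The array.* For $k=1,\dots,n$, choose a job on machine $gk$ as the *marker* $z_k$. Between item insertions, we keep $z_k$ within three machines of $gk$. Define
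$$Q_0=0,\qquad Q_k=\lfloor\operatorname{rank}(z_k)/c\rfloor-(g-8)k .$$
The ranks of consecutive markers differ by at least $(g-7)c$ and at most $(g+7)(c+s)$. The rank of $z_1$ lies in the same range. Since $gs\le16c$ and $s\le c$, it follows that
$$1\le Q_k-Q_{k-1}\le39.$$
Our array has $n$ cells of 39 positions each. Cell $k$ stores, in order, the items whose ranks among the current items lie in $(Q_{k-1},Q_k]$. As $Q_n\ge n$, every item has a cell.

*Inserting an item.* When a new item has rank $\rho$, find the $k$ with $Q_{k-1}<\rho\le Q_k$. Give the assignment algorithm $c$ new jobs, ranked immediately ahead of $z_k$. This raises each of $Q_k,\dots,Q_n$ by one, which leaves every old item in its cell and puts the new item in cell $k$.

Next, replace each marker $z_\ell$ that is now four or more machines away from $g\ell$ by a job on machine $g\ell$. Only cell $k$, and the cells $\ell$ and $\ell+1$ for each replaced marker, need to be rewritten. If $n$ insertions cause $R$ replacements, the list labeling cost is at most $39(n+2R)$. By [8], some input gives $R=\Omega(n\log^2n)$.

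*The cost of a replacement.* Suppose $z_\ell$ was chosen at time $t_0$ and is replaced at time $t_1$, when it lies on machine $g\ell+4$ or later. We claim that every job that was on machines $g\ell+1,\dots,g\ell+a$ at time $t_0$ has moved by time $t_1$.

Otherwise some job $i$ is on machine $g\ell+q$ at both times, with $1\le q\le a$. Since $i$ is ranked after $z_\ell$, we have $q\ge4$. At time $t_0$, at least $(q-1)c$ jobs are ranked between $z_\ell$ and $i$. At time $t_1$, these jobs lie on at most $q-3$ machines. Hence $(q-1)c\le(q-3)(c+s)$, or $2c\le(q-3)s$. But $(q-3)s\le(a-3)s<c$, a contradiction.

A marker that drifts the other way is handled symmetrically. So each replacement accounts for at least $ac$ moves, made during $(t_0,t_1]$ out of machines within distance $a$ of $g\ell$. These sets of machines are disjoint for different $\ell$, and the time intervals are disjoint for the same $\ell$. The algorithm therefore makes at least $acR=\Omega(acn\log^2n)$ reassignments.

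*Repetition.* Carry out this construction $a$ times in succession, each time with an empty array and fresh markers. The total weight of all updates is at most $mc+(2mc+1)+acn\le50acn\le N$. The total migration is $\Omega(a^2cn\log^2n)=\Omega(aN\log^2N)$. ∎

Theorem 1 with $\varepsilon=s/c$ matches this bound. Throughout the stated range, the optimal deterministic amortized migration is therefore $\Theta((c/s)\log^2N)$.

The next bounds come from a fixed sequence of arrivals. They apply even to algorithms that are randomized or know the future.

**Theorem 3.** *Consider unit jobs, capacities $c$ and loads at most $c+s$, where $0\le s\le c\le N^{1/3}$ and $N$ is sufficiently large. For every algorithm that maintains a stable assignment:*

*(a) if $s=0$, the amortized migration is $\Omega(N/c)$;*

*(b) if $s\ge1$, the amortized migration is $\Omega((c/s)\log N)$;*

*(c) if $s=c=1$, some single update has migration $\Omega(\sqrt N)$.*

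*Proof.* Build the sorted market with $m=\lfloor N/(6c)\rfloor$ machines. Then insert $T=2mc$ jobs, each ranked ahead of all earlier ones. The total update weight is at most $N$, and $T=\Theta(N)$.

A job on machine $j$ has rank greater than $(j-1)c$. After $sj+c$ more arrivals its rank exceeds $j(c+s)$, so it has left $j$. Machine $j$ thus loses at least $c$ jobs in every $sj+c$ arrivals. Since $sj+c\le T$, the total migration is at least
$$\sum_{j=1}^mc\Big\lfloor\frac{T}{sj+c}\Big\rfloor\ge\frac T2\sum_{j=1}^m\frac{c}{sj+c}.$$
The last sum equals $m$ if $s=0$. If $s\ge1$ it is $\Omega((c/s)\log N)$, because $m/c=\Omega(N^{1/3})$. This proves (a) and (b).

For (c), suppose no update moves more than $B$ jobs. A job that advances by $q$ machines forces the jobs on the $q-1$ intervening machines to move, so $q\le B$. The total advance in one update is therefore at most $B^2$. All original jobs end up unassigned, which requires a total advance of at least $m(m+1)/2$. Hence $2mB^2\ge m^2/2$, and $B\ge\sqrt m/2$. ∎

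Part (a) also explains why our additive congestion is about twice that of [10]. If all jobs have size $p_{max}$ and all capacities are 1, any load bound below $2p_{max}$ allows only one job per machine. This forces amortized migration $\Omega(N/p_{max})$. Taking $p_{max}$ to be a large constant shows that the coefficient $2+\varepsilon$ in Theorem 1(ii) cannot be replaced by a constant below 2.

Finally, Theorem 1 does not extend to the unrelated machines of [20], where a job's size depends on its machine.

*Example 2.* Suppose loads may be as large as $C(c_j+p_{max})$ for a fixed positive integer $C$, and let $k=2C+1$. Take machines $1,\dots,m$ of capacity $k+1$, and groups $G_0,\dots,G_{m-1}$ of $k$ jobs each. For $t\ge1$, a job of $G_t$ lists machine $t$, where its size is 1, and then machine $t+1$, where its size is $k+1$. The jobs of $G_0$ list only machine 1, where their size is $k+1$. Machines prefer groups of lower index.

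When $G_0$ is absent, machine 1 cannot be saturated, so it holds all of $G_1$. By induction, each $G_t$ is on machine $t$. When $G_0$ is present, its jobs cannot all fit on machine 1, so stability excludes all of $G_1$ from that machine. By induction, no job of $G_t$ is on machine $t$. Inserting or deleting the $k$ jobs of $G_0$ therefore moves every other job, and this can be repeated indefinitely.

## 5 Conclusion

A small amount of congestion reduces the amortized cost of keeping an assignment stable from linear to polylogarithmic. For unit jobs and deterministic algorithms, we have determined this cost up to a constant factor in the range $1\le s\le c\le N^{1/3}$. Several questions remain.

**Randomization:** Against an adversary that cannot see the assignment, our bounds leave a gap between $\log N$ and $\log^2N$ for fixed $\varepsilon$. For list labeling, randomization nearly closes the corresponding gap [3]. Does it help in every market? One difficulty is that the route of a rejection chain depends on the algorithm's earlier choices.

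**Short lists:** Theorem 2 uses complete preference lists. When lists have length at most $\Delta$, can $\log^2N$ be replaced by $\log^2\Delta$?

**Sizes:** For non-unit jobs, Lemma 6 loses a factor $1/\varepsilon$. We do not know whether this loss is necessary when the additive congestion is $(2+\varepsilon)p_{max}$.
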